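# Extreme Eigenvalues of the Unbiased Sample Covariance of a Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $n\times n$ Toeplitz matrix formed from all the unbiased sample covariances of $n$ observations. This matrix need not be nonnegative definite. For a linear process with absolutely summable coefficients and centered i.i.d. innovations of finite variance, we show that its $k$-th largest eigenvalue is $f^*\log(n/k)$ and its $k$-th smallest is $-\frac12f^*\log(n/k)$, up to errors $o_P(\log n)$ uniform in $k\le n/2$. Here $f^*$ is $2\pi$ times the maximum of the spectral density. For every such process, therefore, the ratio of the smallest eigenvalue to the largest tends to $-1/2$ in probability. The eigenvector of the smallest eigenvalue concentrates at the two ends of the record.

**Key Words and Phrases:** Extreme Eigenvalues; Gaussian Quadratic Forms; Linear Process; Random Toeplitz Matrix; Unbiased Sample Covariance; Weighted Periodogram.

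## 1 Introduction

Let
$$X_t=\sum_{j\in\mathbb Z}c_jZ_{t-j},\qquad 0<\sum_j|c_j|<\infty, \tag{1}$$
where the $c_j$ are real and the $Z_t$ are real i.i.d. variables with mean 0 and variance 1. Put $f(\omega)=|\sum_jc_je^{ij\omega}|^2$, which is $2\pi$ times the spectral density, and $f^*=\max f$. From $X_1,\dots,X_n$ we form three objects:

[1] The unbiased sample covariances
$$\tilde\gamma(l)=\frac1{n-|l|}\sum_{t=1}^{n-|l|}X_tX_{t+|l|},\qquad |l|<n.$$

[2] The weighted periodogram $U_X(\omega)=\sum_{|l|<n}\tilde\gamma(l)e^{il\omega}$.

[3] The matrix $\Gamma=(\tilde\gamma(s-t))_{1\le s,t\le n}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

The first two are the starting point of the spectral estimator of Gao (1996), which shrinks the Meyer wavelet coefficients of $U_X$. The divisor $n-|l|$ makes those coefficients exactly unbiased. The familiar price is that $\tilde\gamma$ need not be a covariance function (Priestley, 1981). We ask how large this price is: how negative does the spectrum of $\Gamma$ become, and how does its negative end compare with its positive end?

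Earlier asymptotic work concerns the divisor $n$, for which the matrix is nonnegative definite. Basak et al. (2014) found its limiting spectral distribution. Xiao and Wu (2012) showed that its norm has order $\log n$, with different constants in the upper and lower bounds. The maximum of the ordinary periodogram was studied by Davis and Mikosch (1999) and Lin and Liu (2009). For Toeplitz matrices with independent entries, Sen and Virág (2013) identified the leading constant of the top eigenvalue through a variational problem. We know of no corresponding result for $\Gamma$. Its entries are dependent, and those near its corners average only a few products, so they create structure on every scale between 1 and $n$.

Both ends of the spectrum turn out to have explicit constants.

**Theorem 1** *Under (1),*
$$\max_{k\le n/2}\Big|\lambda_k-f^*\log\frac nk\Big|=o_P(\log n),\qquad \max_{k\le n/2}\Big|\lambda_{n+1-k}+\frac{f^*}2\log\frac nk\Big|=o_P(\log n).$$
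*In particular, $\lambda_1/\log n\to f^*$ and $\lambda_n/\lambda_1\to-1/2$ in probability.*

Write $d_s=\min(s,n+1-s)$ for the distance from time $s$ to the outside of the record.

**Theorem 2** *Assume (1).*

(a) *If $u$ is a unit eigenvector for $\lambda_n$, then $\sum_s(d_s/n)|u_s|^2\to0$ in probability.*

(b) *If $0<\eta<1$ is fixed and $p\le(1-\eta)n$, the smallest eigenvalue of $(\tilde\gamma(s-t))_{1\le s,t\le p}$ is at least $-(\frac12-\frac\eta{128}+o_P(1))f^*\log n$.*

Thus the operator norm distance from $\Gamma$ to the nonnegative definite matrices is asymptotic to $\frac12f^*\log n$. This value is due to the lags $n-o(n)$: part (b) gives a strictly smaller constant for the lags below $2n/3$, which are the ones Gao's wavelets use. No moment beyond the variance and no lower bound on $f$ is needed. The results are first order; we do not determine the fluctuations.

Section 2 gives the deterministic inequality behind the constants $1$ and $-1/2$. Section 3 reduces the problem to Gaussian white noise. Section 4 treats that case and proves the theorems.

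## 2 Toeplitz Representation of the Sample Covariance

Integrals are taken with respect to the uniform probability measure on the circle. For a vector $v$, put $\hat v(\omega)=\sum v_te^{it\omega}$. For a real function $q$, define the $n\times n$ Toeplitz matrix $T(q)$ by $\langle T(q)v,v\rangle=\int q|\hat v|^2$. Then $\|T(q)\|\le\|q\|_\infty$ and $\Gamma=T(U_X)$.

For matrices, $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Hilbert–Schmidt norms, and $\lambda_k(H)$ is the $k$-th largest eigenvalue of $H$. The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on the process and on parameters held fixed as $n\to\infty$.

### 2.1 Averaging Along Diagonals

Let $\mathcal T$ replace each entry of a matrix by the mean of its diagonal. This is the Hilbert–Schmidt orthogonal projection onto the Toeplitz matrices. For $v\in\mathbb C^n$ put $B_v=\mathcal T(vv^*)$. Its entries are $r_v(s-t)/(n-|s-t|)$, where $r_v(l)=\sum_{s-t=l}v_s\bar v_t$ are the Fourier coefficients of $|\hat v|^2$. We have $\Gamma=B_X$ and, because $\mathcal T$ is self-adjoint,
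$$\langle B_hv,v\rangle=\langle B_vh,h\rangle. \tag{2}$$

We treat both ends of the spectrum together, using a sign $\sigma=\pm$ and
$$\kappa_+=1,\quad\kappa_-=\tfrac12,\qquad W_+=I,\quad W_-=\operatorname{diag}\Big(\frac12-\frac{d_s}{64n}\Big).$$
Note that $\frac13I\le W_\sigma\le\kappa_\sigma I$.

**Lemma 1** *For unit vectors $v,h\in\mathbb C^n$, $\ \sigma\langle B_hv,v\rangle\le\langle W_\sigma v,v\rangle$. In particular, the spectrum of $B_h$ lies in $[-\frac12,1]$.*

**Proof:** For $\sigma=+$, use $\|B_h\|_2\le\|hh^*\|_2=1$. For $\sigma=-$, put $\delta=\frac12+\langle B_hv,v\rangle$ and
$$E_1=\mathcal T(vv^*+hh^*),\qquad E_2=(\mathrm{Id}-\mathcal T)(vv^*-hh^*).$$
Since $\|vv^*-hh^*\|_2^2=2-2|\langle v,h\rangle|^2$, polarization gives
$$4\delta=\|E_1\|_2^2+\|E_2\|_2^2+2|\langle v,h\rangle|^2 .$$
Let $\Lambda=\operatorname{diag}(\sqrt{d_s/n})$. As $d_s\le n-|s-t|$ for all $t$,
$$\|\Lambda B_v\|_2^2\le\frac1n\sum_l|r_v(l)|^2=\frac1n\int|\hat v|^4\le\frac1n\int(|\hat v|^2+|\hat h|^2)^2\le\|E_1\|_2^2\le4\delta .$$
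Apply the identity $2B_v=vv^*-hh^*+E_1-E_2$ to $v$. Since $E_1$ and $E_2$ are orthogonal,
$$\|\Lambda v\|\le2\|\Lambda B_v\|_2+|\langle v,h\rangle|+\|E_1-E_2\|_2\le8\sqrt\delta .$$
Thus $\delta\ge\|\Lambda v\|^2/64$, which is the claim. □

**Remark 1.** The bound $-1/2$ alone is an instance of the projection argument behind Buzano's (1974) inequality. Sinusoids attain the bound 1. Two exponentials decaying from opposite ends of the record nearly attain $-1/2$; see Lemma 7.

### 2.2 The Weights and Some Standard Facts

Let $K_{st}=1/(n-|s-t|)$ for $1\le s,t\le n$, and $K_{st}=0$ otherwise. Put $D_\omega=\operatorname{diag}(e^{-it\omega})$, and write $H_\omega=D_\omega HD_\omega^*$ for any matrix $H$. Then, for real $x$,
$$U_x(\omega)=\langle K_\omega x,x\rangle,\qquad B_v=\int K_\omega|\hat v(\omega)|^2,\qquad B_{D_\omega v}=(B_v)_\omega .$$
We use the following facts.

[1] Each diagonal of $K$ sums to 1, and $\|K\|_2^2\le2(1+\log n)$. Also $K_{st}\le1/(d_s+d_t-1)$, so Hilbert's inequality gives $\|K\|\le2\pi$. Both norm bounds pass to any matrix dominated entrywise in modulus by $K$.

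[2] (Bernstein.) Let $q$ be a scalar or vector trigonometric polynomial whose frequencies lie among $\nu$ consecutive integers. Then $|q|$ is Lipschitz with constant $\nu\|q\|_\infty$. Hence $\|q\|_\infty$ is at most twice the maximum of $|q|$ on a regular grid of $C\nu$ points.

[3] (Hanson–Wright; Rudelson and Vershynin, 2013.) If $z$ has independent standard normal or Rademacher coordinates, then with probability at least $1-4e^{-t}$,
$$|\langle Hz,z\rangle-\operatorname{tr}H|\le C(\|H\|_2\sqrt t+\|H\|t).$$

[4] (Gaussian isoperimetry; Borell, 1975.) Let $g$ be standard normal in $\mathbb R^n$ and let $\mathcal A$ be closed with $P(g\in\mathcal A)\ge\frac12$. With probability at least $1-e^{-t}$, we can write $g=y+h$ with $y\in\mathcal A$ and $\|h\|^2\le2t$. Also, $\|Hg\|\le\|H\|_2+\|H\|\sqrt{2t}$ with probability at least $1-e^{-t}$.

Throughout, $g$ is standard normal and $G=B_g=T(U_g)$. By [1]–[3], $\|G\|\le\|U_g\|_\infty\le C\log n$ with probability tending to one.

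## 3 Reduction to Gaussian White Noise

Let $k_0=\lceil(\log n)^4\rceil$. Put $A_{st}=K_{st}$ if $0<|s-t|\le n-k_0$, and $A_{st}=0$ otherwise. Define
$$V_x(\omega)=\sum_{s,t}A_{st}x_sx_te^{i(s-t)\omega}.$$
We show that $U_X$ is close to $fV_Z$, and then replace $Z$ by $g$. The first lemma is what allows us to assume only a finite variance.

**Lemma 2** *Let $(\xi_t,\eta_t)$ be i.i.d. pairs of centered real variables, and put $\mu=(E\xi_0^2\,E\eta_0^2)^{1/2}<\infty$. Let $H$ be a finitely supported real matrix with $H_{ss}=0$, supported on $\nu\ge2$ consecutive diagonals. Then $Q(\omega)=\sum H_{st}\xi_s\eta_te^{i(s-t)\omega}$ satisfies*
$$E\|Q\|_\infty\le C\mu\|H\|_2\log\nu. \tag{3}$$
*If also $|H_{s-j,t-j'}|\le K_{st}$ for some $j,j'$ and all $s,t$, then*
$$E\|Q\|_\infty\le C\mu\big(\|H\|_2\sqrt{\log\nu}+\log\nu\big). \tag{4}$$

**Proof:** The decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1) lets us replace $(\eta_t)$ by an independent copy, at the cost of an absolute factor in $E\|Q\|_\infty$. Symmetrize both sequences with independent signs and condition on $\xi,\eta$. By [2] and [3],
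$$E\|Q\|_\infty\le C\,E\big(\|H'\|_2\sqrt{\log\nu}+\|H'\|\log\nu\big),\qquad H'=(H_{st}\xi_s\eta_t).$$
Since $E\|H'\|\le E\|H'\|_2\le\mu\|H\|_2$, we obtain (3).

For (4), shift the indices so that $j=j'=0$. Put $\xi^*=\max_{k\ge1}k^{-1}\sum_{d_s\le k}\xi_s^2$, and define $\eta^*$ likewise. The maximal ergodic inequality gives $P(\xi^*>y)\le CE\xi_0^2/y$, so $E\sqrt{\xi^*\eta^*}\le C\mu$ by independence. By [1], the block of $H'$ with $2^i\le d_s<2^{i+1}$ and $2^{i'}\le d_t<2^{i'+1}$ has Hilbert–Schmidt norm at most $2^{1-|i-i'|/2}\sqrt{\xi^*\eta^*}$. Summing over the values of $i-i'$ gives $\|H'\|\le C\sqrt{\xi^*\eta^*}$. □

**Lemma 3** *Under (1), $E\|V_Z\|_\infty\le C\log n$ and $\|U_X-fV_Z\|_\infty=o_P(\log n)$.*

**Proof:** The first claim follows from (4). For the second, write $U_X=\sum c_jc_{j'}Q_{jj'}$, where
$$Q_{jj'}(\omega)=\sum_{s,t}K_{st}Z_{s-j}Z_{t-j'}e^{i(s-t)\omega}.$$
Any single diagonal of $K$ contributes at most 1 to $E\|Q_{jj'}\|_\infty$. Setting aside the diagonal $s-j=t-j'$ and using (4), we get $E\|Q_{jj'}\|_\infty\le C\log n$. By dominated convergence, it suffices to show that for fixed $j,j'$,
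$$E\|Q_{jj'}-e^{i(j-j')\omega}V_Z\|_\infty=o(\log n).$$

Replacing $K$ by $A$ in $Q_{jj'}$ removes one diagonal and two bands of fewer than $k_0$ diagonals. By (4), this costs $O(\log\log n)$. After a shift of indices, the remaining difference has coefficient matrix $H_{st}=A_{s+j,t+j'}-A_{st}$. Its diagonal $s=t$ costs at most 1.

Consider the diagonal of $H$ with $k=n-|s-t|$. Apart from $O(1)$ end entries of size $O(1/k)$, its entries are $O(k^{-2})$. The exceptions are $O(1)$ diagonals next to the cutoffs in $A$, each contributing $O(1/k_0)$ to $\|H\|_2^2$. Hence $\|H\|_2^2=O(1/k_0)$, and (3) completes the proof. □

The next lemma uses Lindeberg's method, in the manner of Chatterjee (2006) and Sen and Virág (2013).

**Lemma 4** *Fix $\beta>0$ and a bounded function $\varphi$ with three bounded derivatives. Let $\Phi$ be a linear map from real continuous functions to Hermitian matrices of any size, with $\|\Phi(q)\|\le\beta\|q\|_\infty$. Put $F(x)=(\log n)^{-1}\log\operatorname{tr}e^{\Phi(V_x)}$. Then $E\varphi(F(Z))-E\varphi(F(g))\to0$, uniformly in $\Phi$.*

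**Proof:** Truncate, center and rescale $Z_t$ to obtain bounded standardized variables $Z_t'$ with $E(Z_t-Z_t')^2\le\delta^2$. By (4) and bilinearity,
$$E|F(Z)-F(Z')|\le\beta\, E\|V_Z-V_{Z'}\|_\infty/\log n\le C\beta\delta.$$
So we may assume that $Z_t$ is bounded.

The function $V_x$ is affine in $x_t$. Its slope $2\sum_sA_{st}x_s\cos((s-t)\omega)$ does not involve $x_t$; let $\Delta_t$ be the supremum norm of the slope. Duhamel's formula and Hölder's inequality for traces give, for Hermitian $H$ and $H'$,
$$\Big|\frac{d^r}{dy^r}\operatorname{tr}e^{H+yH'}\Big|\le\|H'\|^r\operatorname{tr}e^{H+yH'}.$$
Therefore $|\partial_t^3\varphi(F)|=O(\Delta_t^3)$.

We have $\sum_sA_{st}^2\le C/\max(d_t,k_0)$. If the coordinates of $x$ are independent, each distributed as $Z_0$ or standard normal, sub-Gaussian tails and [2] give
$$E\Delta_t^3=O\big((\log n/\max(d_t,k_0))^{3/2}\big).$$
Replace the coordinates one at a time. The first two moments agree, so Taylor's formula bounds the total change by $O((\log n)^{3/2}k_0^{-1/2})=o(1)$. □

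## 4 Technical Details

In Sections 4.1–4.3 we fix $\sigma$ and write $W=W_\sigma$. The plan is to split a vector into pieces localized in frequency and in distance from the ends of the record. On each piece, isoperimetry turns Lemma 1 into a sharp tail bound. This use of [4] for quadratic forms is classical (Ledoux and Talagrand, 1991, §3.2).

Fix integers $N,J\ge2$. Put $\epsilon=1/N$ and $\tau=(J+2)\epsilon$, and assume $\tau\le1$. For $1\le i\le N$, let $P_i$ be the coordinate projection onto the layer $\{s:n^{(i-1)\epsilon}\le d_s<n^{i\epsilon}\}$.

### 4.1 Interaction of Distant Layers

**Lemma 5** *If $i'\ge i+2$, then $\|P_{i'}GP_i\|=O_P(\sqrt{\log n})$.*

**Proof:** Put $m=\lceil n^{i\epsilon}\rceil$, $M=n^{(i+1)\epsilon}$ and
$$q_{y,h}(\omega)=\sum_{n-|s-t|\ge M}K_{st}y_sh_te^{i(s-t)\omega}.$$
Since $n-|s-t|\ge d_s$, we have $P_{i'}G=P_{i'}T(q_{g,g})$.

Cut the circle into $m$ equal arcs $I$, and put $\|q\|_I^2=m\int_I|q|^2$. Let $u$ be supported on $m$ consecutive coordinates. Sobolev's inequality on each arc and the $L^2$ Bernstein inequality give $m^{-1}\sum_I\sup_I|\hat u|^2\le C\|u\|^2$. Hence
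$$\|P_{i'}Gu\|^2\le\int|q_{g,g}|^2|\hat u|^2\le C\|u\|^2\max_I\|q_{g,g}\|_I^2 .$$
The layer of $P_i$ lies in two such sets of coordinates, so it suffices to bound this maximum.

Fix $I$. Let $\mathcal A$ be the set of $y$ with the following properties: $\|q_{y,y}\|_I^2\le C\log n$, and for every $j$ with $2^j\le2n$, the first $2^j$ coordinates of $y$ have Fourier transform bounded by $(C2^j\log n)^{1/2}$, as do the last $2^j$. (If $2^j>n$, take all coordinates.) Since $E|q_{g,g}(\omega)|^2\le1+2\|K\|_2^2$, Markov's inequality, [2] and Gaussian tails give $P(g\in\mathcal A)\ge\frac12$ for a suitable $C$.

If $2^{j-1}<n-|l|\le2^j$, the sum $\sum_{s-t=l}y_sh_t$ involves only the first or only the last $2^j$ coordinates of $y$. For $y\in\mathcal A$, Parseval's identity therefore gives
$$\int|q_{y,h}|^2\le C\sum_{2^j\ge M}2^{-j}\|h\|^2\log n\le\frac{C\|h\|^2\log n}M.$$
Also $\int|q_{h,h}|^2\le\|B_h\|_2^2/M\le\|h\|^4/M$. Now apply [4] with $t=2\log n$, and use $\|q\|_I^2\le m\int|q|^2$. With probability at least $1-n^{-2}$,
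$$\|q_{g,g}\|_I\le C\sqrt{\log n}+C\sqrt{m/M}\,\log n .$$
Since $m/M\le2n^{-\epsilon}$, a union bound over the arcs finishes the proof. □

### 4.2 Tail Probability in One Window

Let $1\le m\le M\le\min(n,mn^{J\epsilon})$ and $w=n^\epsilon/m$. Let $I_\theta$ be the set of frequencies within $w$ of $\theta$. Let $\mathcal U_\theta$ be the set of unit vectors $v\in\mathbb C^n$ supported on $\{m/2\le d_s\le2M\}$ and satisfying
$$\int_{I_\theta^c}|\hat v|^2\le n^{-\epsilon/2}. \tag{5}$$
Given $0<x\le2$ and a constant $C_0$, call $\theta$ *bad* if some $v\in\mathcal U_\theta$ has
$$\sigma\langle Gv,v\rangle>\big(x\langle Wv,v\rangle+C_0\sqrt\tau\big)\log n .$$

**Lemma 6** *There is an absolute $C_0$ such that, for $n\ge n_0(N,J)$, every $\theta$ is bad with probability at most $n^{-x/2}$. If $|\sin\theta|\ge2w$, the probability is at most $n^{-x}$.*

**Proof:** For $v\in\mathcal U_\theta$, $r_v(l)$ vanishes unless
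$$n-|l|\ge m/2\quad\text{and}\quad\min(|l|,n-|l|)\le4M.$$
Let $H$ be $K$ restricted to these lags. Then
$$B_v=\int H_\omega|\hat v(\omega)|^2,\qquad\|H\|\le2\pi,\qquad\|H\|_2^2\le C\tau\log n. \tag{6}$$

Let $\mathcal A$ be the set of $y$ such that
$$|\langle H_\omega y,y\rangle|+\|H_\omega y\|^2\le\begin{cases}C\log n&\text{for all }\omega,\\ C\tau\log n&\text{for }\omega\in I_\theta.\end{cases}$$
We claim that $P(g\in\mathcal A)\ge\frac12$ for a suitable $C$. Split $H$ into the parts with lags $|l|\le n/2$, $l>n/2$ and $l<-n/2$. Each part occupies at most $9M$ consecutive diagonals. For each part, the first bound follows from [2]–[4] with $t=2\log n$. Given that bound, [2] shows that it is enough to check the second on a grid of spacing $1/(M\log n)$ in $I_\theta$. This grid has at most $n^\tau$ points, so [3] and [4] with $t=2\tau\log n$ prove the claim.

By (5) and (6), for $y\in\mathcal A$ and $v\in\mathcal U_\theta$,
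$$|\langle B_vy,y\rangle|\le C\tau\log n,\qquad\|B_vy\|\le C\sqrt{\tau\log n}.$$
Suppose $g=y+h$ with $y\in\mathcal A$, $h$ real and $\|h\|^2\le4\log n$. Then (2) gives
$$\sigma\langle Gv,v\rangle=\sigma\langle B_vg,g\rangle\le C\sqrt\tau\log n+\sigma\langle B_vh,h\rangle . \tag{7}$$
By Lemma 1, the last term is at most $\langle Wv,v\rangle\|h\|^2$. Fact [4] with $t=\frac x2\log n$ proves the first assertion.

For the second assertion we gain a factor 2, because a real vector divides its energy equally between $\theta$ and $-\theta$. Each row $H_{s\cdot}$ has a bounded number of monotone pieces and is bounded by $1/\bar d_s$, where $\bar d_s=\max(d_s,m/2)$. Summation by parts, as for the Hilbert matrix in Peller (2003, Chapter 10) and Fedele and Gebert (2019), gives
$$|(H_\omega\overline{H_{\omega'}})_{st}|=\Big|\sum_jH_{sj}H_{jt}e^{ij(\omega+\omega')}\Big|\le\frac C{\bar d_s\bar d_t\,|\sin\frac{\omega+\omega'}2|}.$$
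If $|\sin\theta|\ge2w$ and $\omega,\omega'\in I_\theta$, the sine is at least $w$ in modulus. Since $\sum_s\bar d_s^{-2}\le C/m$, we get $\|H_\omega\overline{H_{\omega'}}\|\le Cn^{-\epsilon}$. With (5) and (6), this yields $\|B_v\overline{B_v}\|\le Cn^{-\epsilon/2}$.

Let $S$ be the positive part of $\sigma B_v$. Then $\|S\bar S\|\le\|B_v\overline{B_v}\|$, and $\|S\|\le\langle Wv,v\rangle$ by Lemma 1. For the block row $R=(S^{1/2},\bar S^{1/2})$,
$$\|S+\bar S\|=\|R^*R\|\le\|S\|+\|S^{1/2}\bar S^{1/2}\|\le\|S\|+\|S\bar S\|^{1/2}.$$
Thus, for real $h$,
$$\sigma\langle B_vh,h\rangle\le\tfrac12\langle(S+\bar S)h,h\rangle\le\tfrac12\big(\langle Wv,v\rangle+Cn^{-\epsilon/4}\big)\|h\|^2 .$$
Insert this in (7) and apply [4] with $t=x\log n$. □

### 4.3 Counting Large Eigenvalues

**Theorem 3** *The matrix $G'=\sigma W^{-1/2}GW^{-1/2}$ satisfies $\log\operatorname{tr}e^{G'}\le(1+o_P(1))\log n$.*

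**Proof:** We first show that for fixed $0<x\le2$ and $\delta>0$, with probability tending to one,
$$\#\{k:\lambda_k(G')>(x+\delta)\log n\}\le n^{1-x+\delta}. \tag{8}$$
We work on the event $\|G\|\le C\log n$.

*Localization in scale.* This step is a discrete form of IMS localization (Cycon et al., 1987). For $1-J\le b\le N-1$, put $R_b=\sum_{b<i\le b+J}P_i$, the sum being over the existing layers. Then $J^{-1}\sum_bR_b=I$ and
$$J^{-1}\sum_bR_bGR_b=\sum_{i,i'}\big(1-|i-i'|/J\big)_+P_iGP_{i'}.$$
By Lemma 5, this differs from $G$ in norm by at most $2\|G\|/J+O_P(\sqrt{\log n})$.

*Localization in frequency.* For each $b$ put
$$m=\max(1,n^{b\epsilon}),\qquad M=\min(n,n^{(b+J)\epsilon}),\qquad r=\lfloor m/2\rfloor.$$
Given $u\in\mathbb C^n$, let $u_{b,\theta}$ be the convolution of $R_bu$ with the sequence $(2r+1)^{-1/2}e^{-it\theta}$, $|t|\le r$. It lies in $\mathbb C^n$ and is supported on $\{m/2\le d_s\le2M\}$. Moreover $|\hat u_{b,\theta}(\omega)|^2$ equals $|\widehat{R_bu}(\omega)|^2$ times the Fejér kernel of order $2r+1$ at $\omega-\theta$. Integrating over $\theta$, we find
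$$\int\langle Gu_{b,\theta},u_{b,\theta}\rangle=\langle GR_bu,R_bu\rangle,\qquad\int\|u_{b,\theta}\|^2=\|R_bu\|^2.$$
The average of $|u_{b,\theta}(s)|^2$ over $\theta$ is a moving average of $|R_bu|^2$ over a range $r\le n^{1-\epsilon}$. So
$$\int\langle Wu_{b,\theta},u_{b,\theta}\rangle\le\langle WR_bu,R_bu\rangle+n^{-\epsilon}\|R_bu\|^2 .$$
The Fejér kernel has mass at most $Cn^{-\epsilon}$ outside $[-w,w]$. Consequently, the $\theta$ for which the normalized $u_{b,\theta}$ fails (5) contribute at most $Cn^{-\epsilon/2}\|R_bu\|^2$ to $\int\|u_{b,\theta}\|^2$.

*Counting.* Define a random nonnegative definite matrix $\Pi$ by
$$\langle\Pi u,u\rangle=J^{-1}\sum_b\int_{\theta\text{ bad for }b}\|u_{b,\theta}\|^2 .$$
For bad $\theta$, and for $\theta$ failing (5), bound the quadratic form by $\|G\|\|u_{b,\theta}\|^2$. For all other $\theta$, use the definition of a bad frequency. Simultaneously for all $u$, this gives
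$$\frac{\sigma\langle Gu,u\rangle}{\log n}\le x\langle Wu,u\rangle+\Big(C\sqrt\tau+\frac CJ+o_P(1)\Big)\|u\|^2+C\langle\Pi u,u\rangle. \tag{9}$$

The form $u\mapsto\|u_{b,\theta}\|^2$ has trace $\operatorname{tr}R_b\le\min(n,2M)$. The set $\{|\sin\theta|<2w\}$ has measure at most $Cw$, and $Mw\le n^\tau$. Hence Lemma 6 and $x\le2$ give
$$E\operatorname{tr}\Pi=O(n^{1-x}+n^{\tau-x/2})=O(n^{1-x+\tau}).$$

Choose $J$, and then $N$, so that $C\sqrt\tau+C/J<\delta/7$ and $\tau<\delta$. Let $e$ be a unit eigenvector of $G'$ counted in (8), and put $u=W^{-1/2}e$. Then $\langle Wu,u\rangle=1$ and $\|u\|^2\le3$, so (9) forces $\langle\Pi u,u\rangle\ge\delta/C$. Summing over orthonormal eigenvectors bounds their number by $3C\operatorname{tr}\Pi/\delta$. Markov's inequality proves (8).

Finally, take $\delta<1/3$ and apply (8) at $x=\delta,2\delta,\dots$, stopping at the first value above $1+\delta$, where the count is zero. The eigenvalues between two successive levels contribute at most $n^{1+3\delta}$ to $\operatorname{tr}e^{G'}$. So do those below the first level. Since $\delta$ is arbitrary, the theorem follows. □

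### 4.4 Test Vectors

**Lemma 7** *Fix $\sigma$ and $0<\epsilon<1/4$. For large $n$ there are an integer $L\ge n^{1-2\epsilon}/2$ and a real unit vector $v$ with the following properties. Here $v_\omega=D_\omega v$, and $\omega$ ranges over $\Omega=(2\pi/L)\mathbb Z\cap(0,\pi)$.*

(i) *The $v_\omega$ are orthonormal.*

(ii) *$\int|1-e^{i\theta}|^2|\hat v(\theta)|^2\to0$.*

(iii) *Uniformly in $\omega$, $\sigma\langle Gv_\omega,v_\omega\rangle=Y_\omega+O_P(1)$, where the $Y_\omega$ are i.i.d. and $P(Y_\omega>y)\ge\frac12e^{-y/\kappa_\sigma}$ for $y\ge0$.*

**Proof:** For $\sigma=+$, take $L=n$ and $v$ constant. Then $B_v=vv^*$, so $\langle Gv_\omega,v_\omega\rangle$ is the ordinary periodogram of $g$. Its ordinates on $\Omega$ are i.i.d. standard exponential.

For $\sigma=-$, put $\rho=1-n^{\epsilon-1}$ and $\phi_t=(1-\rho^2)^{1/2}\rho^{t-1}$ for $1\le t\le n$. A prime will denote time reversal, $\phi'_t=\phi_{n+1-t}$. The matrix $\phi\phi'^*$ has entries $(1-\rho^2)\rho^{n-1+s-t}$, so it is already Toeplitz. On the other hand,
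$$\|B_\phi\|_2^2=\|B_{\phi'}\|_2^2\le\sum_{|l|<n}\frac{\rho^{2|l|}}{n-|l|}=O(n^{-\epsilon}).$$

Let $L=\lfloor n^{1-2\epsilon}\rfloor$. Make $\phi$ constant on successive blocks of $L$ indices by using its value at the start of each block. Keep only the blocks contained in $[1,n/2]$, and normalize. The resulting unit vector $\psi$ satisfies $\|\psi-\phi\|=O(n^{-\epsilon})$. Take $v=(\psi-\psi')/\sqrt2$. Since $\mathcal T$ is a contraction,
$$B_v=-\tfrac12(\psi\psi'^*+\psi'\psi^*)+H,\qquad\|H\|_2=O(n^{-\epsilon/2}),\quad\operatorname{tr}H=1 .$$

Property (i) holds because $v_t^2$ is constant on blocks of length $L$. The integral in (ii) is the squared distance between $v$ and its shift. It tends to zero because the same is true of $\phi$ and $\phi'$.

For (iii), put $\xi_\omega=\sum\psi_tg_te^{it\omega}$ and $\eta_\omega=\sum\psi'_tg_te^{it\omega}$. The block structure and the disjoint supports make all of these independent standard complex normal variables. By (2) and [3], uniformly on $\Omega$,
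$$-\langle Gv_\omega,v_\omega\rangle=\operatorname{Re}(\xi_\omega\bar\eta_\omega)+O_P(1).$$
Finally, $\operatorname{Re}(\xi\bar\eta)=\frac14(|\xi+\eta|^2-|\xi-\eta|^2)$ is half the difference of two independent standard exponentials. It exceeds $y\ge0$ with probability $\frac12e^{-2y}$. □

### 4.5 Proof of Theorem 1

Write $W=W_\sigma$ and $\kappa=\kappa_\sigma$. We must show that $\lambda_k(\sigma\Gamma)=\kappa f^*\log(n/k)+o_P(\log n)$, uniformly in $k\le n/2$.

*Upper bound.* Put $\Phi(q)=\sigma W^{-1/2}T(q)W^{-1/2}$. Lemma 3, applied to Gaussian white noise, gives $\|U_g-V_g\|_\infty=o_P(\log n)$. So Theorem 3 and Lemma 4 yield
$$\log\operatorname{tr}e^{\Phi(V_Z)}\le(1+o_P(1))\log n.$$
Since $ke^{\lambda_k(H)}\le\operatorname{tr}e^H$, it follows that
$$\lambda_k(\Phi(V_Z))\le\log(n/k)+o_P(\log n),\quad\text{uniformly in }k\le n. \tag{10}$$

We now insert the factor $f$. Suppose first that $c_j=0$ for $|j|>j_0$. Let $P$ be the projection onto the coordinates $j_0<s\le n-j_0$, and let $\mathcal Cu=c*(Pu)$. Then
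$$\|\mathcal C\|^2\le f^*,\qquad PT(fV_Z)P=\mathcal C^*T(V_Z)\mathcal C.$$
Each of the $2j_0$ deleted rows and columns has norm at most $f^*(\int V_Z^2)^{1/2}$. This is $O_P(\sqrt{\log n})$, because $E\int V_Z^2\le\|K\|_2^2$. The commutator of $\mathcal C$ and $W^{-1/2}$ has norm $O(1/n)$. Therefore
$$\|\Phi(fV_Z)-\mathcal C^*\Phi(V_Z)\mathcal C\|=o_P(\log n).$$
The min–max principle gives
$$\lambda_k(\mathcal C^*H\mathcal C)\le\|\mathcal C\|^2\max(\lambda_k(H),0). \tag{11}$$
For general $c$, truncate the filter. This changes $f$ by a uniformly small amount, while $E\|V_Z\|_\infty\le C\log n$. Combining these facts with (10) and Lemma 3, we obtain
$$\lambda_k\big(\sigma W^{-1/2}\Gamma W^{-1/2}\big)\le f^*\log(n/k)+o_P(\log n),\quad\text{uniformly in }k\le n. \tag{12}$$
Applying (11) with $W^{1/2}$ in place of $\mathcal C$ gives the upper bound, again for all $k\le n$.

*Lower bound.* Fix $0\le a<1$ and a small $\epsilon>0$. Choose an interval in $(0,\pi)$ on which $f\ge f^*-\epsilon$. With $v_\omega$ as in Lemma 7, put $S_x(\omega)=\sigma\langle T(V_x)v_\omega,v_\omega\rangle$. Divide the points of $\Omega$ in the interval into $k'=\lceil n^{a+\epsilon}\rceil$ groups, each of size at least $n^{1-a-4\epsilon}$.

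By Lemmas 7(iii) and 3, the maximum of $S_g$ over a group exceeds $(\kappa(1-a)-6\epsilon)\log n$ with probability tending to one, uniformly over the groups. Apply Lemma 4 with $\Phi(V_x)$ equal to the diagonal matrix of the values $S_x(\omega)/\epsilon$ in a group. Then $\epsilon F(x)$ is within $\epsilon$ of $\max S_x/\log n$. So the same statement holds for $S_Z$, with $8\epsilon$ in place of $6\epsilon$. By Markov's inequality, with probability tending to one at least half of the groups contain such a point.

By Lemma 3, Lemma 7(ii) and the continuity of $f$,
$$\sigma\langle\Gamma v_\omega,v_\omega\rangle=f(\omega)S_Z(\omega)+o_P(\log n)$$
uniformly in $\omega$. We thus have $k''\ge k'/2$ orthonormal vectors on which the form of $\sigma\Gamma$ is at least $(\kappa f^*(1-a)-O(\epsilon))\log n$. By Ky Fan's principle, the average of the top $k''$ eigenvalues of $\sigma\Gamma$ is at least as large. For $k=\lceil n^a\rceil$, that average is at most
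$$\lambda_k(\sigma\Gamma)+2k\|\Gamma\|/k''=\lambda_k(\sigma\Gamma)+o_P(\log n),$$
since $\|\Gamma\|=O_P(\log n)$. Letting $\epsilon\downarrow0$ gives
$$\lambda_{\lceil n^a\rceil}(\sigma\Gamma)\ge\big(\kappa f^*(1-a)-o_P(1)\big)\log n .$$

Monotonicity in $k$ and a finite grid of values of $a$ make this uniform over $k\le n^{1-\delta}$, for each $\delta>0$. For $n^{1-\delta}<k\le n/2$, the upper bound for the opposite sign gives
$$\lambda_k(\sigma\Gamma)=-\lambda_{n+1-k}(-\sigma\Gamma)\ge-o_P(\log n),$$
while $\log(n/k)\le\delta\log n$. Let $\delta\downarrow0$. □

### 4.6 Proof of Theorem 2

Take $\sigma=-$ and $k=1$ in (12). Simultaneously for all unit vectors $u$,
$$-\langle\Gamma u,u\rangle\le\Big(\frac12-\frac1{64}\sum_s\frac{d_s}n|u_s|^2+o_P(1)\Big)f^*\log n. \tag{13}$$
If $u$ is an eigenvector for $\lambda_n$, the left side equals $(\frac12+o_P(1))f^*\log n$ by Theorem 1. This proves (a).

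Because $\Gamma$ is Toeplitz, the matrix in (b) equals a central $p\times p$ principal submatrix of $\Gamma$. On its coordinates $d_s\ge\eta n/2$, so (13) proves (b). □

## References

Basak, A., Bose, A., and Sen, S. (2014). Limiting spectral distribution of sample autocovariance matrices. *Bernoulli*, 20:1234–1259.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30:207–216.

Buzano, M. L. (1974). Generalizzazione della diseguaglianza di Cauchy–Schwarz. *Rend. Sem. Mat. Univ. Politec. Torino*, 31:405–409.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.*, 34:2061–2076.

Cycon, H. L., Froese, R. G., Kirsch, W., and Simon, B. (1987). *Schrödinger Operators*. Springer, Berlin.

Davis, R. A. and Mikosch, T. (1999). The maximum of the periodogram of a non-Gaussian sequence. *Ann. Probab.*, 27:522–536.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer, New York.

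Fedele, E. and Gebert, M. (2019). On determinants identity minus Hankel matrix. *Bull. London Math. Soc.*, 51. arXiv:1808.08009.

Gao, H.-Y. (1996). Spectral density estimation via wavelet shrinkage. Manuscript, MathSoft, Inc., Seattle.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Lin, Z. and Liu, W. (2009). On maxima of periodograms of stationary processes. *Ann. Statist.*, 37:2676–2695.

Peller, V. V. (2003). *Hankel Operators and Their Applications*. Springer, New York.

Priestley, M. B. (1981). *Spectral Analysis and Time Series*. Academic Press, London.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18(82):1–9.

Sen, A. and Virág, B. (2013). The top eigenvalue of the random Toeplitz matrix and the sine kernel. *Ann. Probab.*, 41:4050–4079.

Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.*, 40:466–493.
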